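# The Cost of Censored Auction Prices: A First-Order Solution of the Partially Observed Media Trading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agency that buys advertising through a stream of auctions learns the market price only from the outcomes of its own bids. We solve the resulting partially observed control problem to first order in the time $\Delta$ between auctions, for a diffusion price and nonlinear campaign dynamics. When only wins and losses are reported, the optimal value falls short of the full-information value by $\kappa_*\Gamma\Delta^{1/3}+o(\Delta^{1/3})$. Here $\Gamma$ is computed from the full-information problem, and $\kappa_*\in(1.61,1.89)$ is a universal constant defined by a Brownian barrier problem. When a win also reveals the price, the scale of the loss is $\sqrt{\Delta\log(1/\Delta)}$. We identify its constant under a nondegeneracy condition, which we verify for the standard budget models. The lower bounds hold for all policies and are attained by a policy that explores through its own bids. Exploratory subcampaigns have no first-order value, even when they are free and their number grows polynomially.

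## 1 Introduction

An agency engaged in real-time bidding must follow a moving price with no instrument other than its bids. A bid slightly too high wastes a little money, while a bid slightly too low loses the whole impression. Each outcome is also the agency's only news about the market. Spending the budget and learning the price are therefore a single decision.

Gamrani and Pham [1] model this situation with a latent diffusion price. They study the full-information problem, estimate the price from exploratory subcampaigns, and insert the estimate into the full-information feedback. As they stress, this does not solve the partially observed problem, whose state is a controlled conditional law. Their work leaves open whether censored data suffice to approach the full-information value, how much must be lost, and how to explore. We answer these questions when auctions are frequent.

**Related work.** The closest result is due to Paes Leme, Sivan, Teng and Worah [2, Theorem 4.3]. They price against a martingale with increments bounded by $\sqrt\Delta$, using binary feedback. They obtain an average loss of order $\Delta^{1/3}$ up to logarithmic factors, and a lower bound $\Omega(\Delta^{1/3})$ for a random walk. Their model has no budget or other controlled state. We borrow their use of bisection and their device of revealing the price at the start of each block. A recent extension to contexts and variation budgets [3] is also sharp up to logarithms.

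Censored Markov observations have been studied in inventory control [4] and in tracking problems [5]. The observation that a policy is a deterministic sequence between two revelations appears in [5], as does a lower bound based on delayed full observation. Sawtooth probing is familiar from congestion control; see [6]. Bidding against a stationary price distribution is treated in [7, 8], among others. Our expansions have the form known from small trading frictions [9, 10], where a local problem is integrated along the frictionless optimum.

**Modeling and methodological contributions.** For diffusion prices we remove the logarithmic gap in [2], identify the exact constant, and allow general smooth campaign dynamics. We obtain the corresponding expansion for the censoring mechanism of [1]. The general theorems need no concavity, no smooth value function and no uniqueness of the optimizer. They also show that several kinds of additional information leave the first-order loss unchanged.

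Section 2 describes the auctions and a simple benchmark, and Section 3 states the model and the main theorems. Section 4 studies the barrier problem. Sections 5 and 6 prove the lower bounds and construct the policy. Section 7 evaluates the constants for the budget models of [1].

## 2 The bidding problem

### 2.1 Auction mechanism and feedback

Auctions take place at times $t_k=k\Delta$, $0\le k<n$, where $\Delta=T/n$. A subscript $k$ denotes evaluation at $t_k$. The agency bids $a_k\in[0,\bar a]$, and $I_k=\mathbf 1_{\{a_k\ge S_k\}}$ records whether it wins at the price $S_k$. We consider two regimes.

- **(C), censored prices.** The agency is told $I_k$ and, after a win, $S_k$.
- **(W), win/loss feedback.** The agency is told only $I_k$.

Throughout,
$$
\varepsilon=\sqrt{\Delta\log(1/\Delta)}\ \text{ in (C)},\qquad \varepsilon=\Delta^{1/3}\ \text{ in (W)}.
$$
In both regimes $\sqrt\Delta=o(\varepsilon)$.

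### 2.2 A first-price benchmark

We first explain the two scales informally. Suppose that an impression has a fixed value, the winner pays its bid, and the price has volatility $\sigma$. In (C), the agency can bid the previous price plus $\sigma\varepsilon$. To first order, this is the smallest markup that makes lost auctions negligible.

In (W), the agency locates the price by losing. After a loss it raises its bid, and then lets the bid follow a prescribed curve until the price crosses it. A cycle lasting a time $\varepsilon^2$ contains $1/\varepsilon$ auctions, each overbid by about $\varepsilon$. The total overpayment then balances the one lost auction.

The choice of the curve leads to the following constant. Let $B$ be a standard Brownian motion. Let $\mathcal B$ be the set of smooth functions $f:[0,\infty)\to\mathbb R$ with $f(0)>0$ that are eventually affine with negative slope. Set
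$$
\tau_f=\inf\{t:B_t\ge f(t)\},\qquad \mathsf T(f)=\mathbb E\tau_f,\qquad \mathsf A(f)=\mathbb E\int_0^{\tau_f}(f(t)-B_t)\,dt,
$$
and
$$
\kappa_*=\inf_{f\in\mathcal B}\frac{1+\mathsf A(f)}{\mathsf T(f)}.\tag{2.1}
$$

**Proposition 2.1.** *We have $1.61<\kappa_*<3/4^{1/3}<1.89$. A linear barrier achieves the value $3/4^{1/3}$.*

The proof is in Appendix A.

## 3 Stochastic dynamics and main results

### 3.1 The full-information model

Let $W$ and $\bar W$ be independent Brownian motions, with $W$ scalar. We write the price in a coordinate with unit volatility:
$$
S_t=\Psi(\xi_t),\qquad d\xi_t=\mu(t,\xi_t)\,dt+dW_t,\qquad \sigma_t=\Psi'(\xi_t).\tag{3.1}
$$
The campaign state $Z\in\mathbb R^d$ may contain time, performance, remaining budget and accumulated rewards. For a progressively measurable bid $\alpha_t\in[0,\bar a]$, put $I_t=\mathbf 1_{\{\alpha_t\ge S_t\}}$ and
$$
dZ_t=\big[b_0(Z_t)+I_t\,b(S_t,Z_t,\alpha_t)\big]dt+\theta\,d\bar W_t,\qquad J(\alpha)=\mathbb E\,U(Z_T).\tag{3.2}
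$$
Initial values are deterministic. To allow randomization, a control may use any filtration for which $(W,\bar W)$ is a Brownian motion. The full-information value is $V=\sup_\alpha J(\alpha)$. We assume:

- **(H1)** The drift $\mu$ is Lipschitz in $(t,x)$ and has a bounded continuous derivative $\partial_{xx}\mu$. Moreover $\Psi\in C_b^3$, $\Psi'>0$, and $\Psi$ takes values in some $[s_-,s_+]\subset(0,\bar a)$.
- **(H2)** The functions $b_0,b,U$ belong to $C_b^3$, and $\theta$ is a constant matrix. In (W), $b$ does not depend on $s$.

Thus a zero bid always loses and the bid $\bar a$ always wins. The last condition in (H2) holds for first-price payments. It prevents the budget from disclosing the price.

Let $\mathsf D_t=\partial_zb_0(Z_t)+I_t\partial_zb(S_t,Z_t,\alpha_t)$. The adjoint process $p$ of a control $\alpha$ (see [11]) is defined by
$$
-\dot P_t=\mathsf D_t^{\top}P_t,\qquad P_T=\nabla U(Z_T),\qquad p_t=\mathbb E[P_t\mid\mathcal F_t].
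$$
It is the sum of a bounded martingale and a Lipschitz process, with bounds independent of $\alpha$.

**Lemma 3.1.** *Let $Z'$ solve (3.2) with an additional progressively measurable drift $e_t(Z'_t)$, and let $\mathcal E=\int_0^T\|e_t\|_{C_b^1}dt$. Then*
$$
\Big|\mathbb E\,U(Z_T')-J(\alpha)-\mathbb E\int_0^Tp_t\cdot e_t(Z_t)\,dt\Big|\le C\,\mathbb E\,\mathcal E^2 .
$$

*Proof.* Gronwall's lemma gives $|Z'-Z|\le C\mathcal E$ pathwise. The derivative of $P_t\cdot(Z'_t-Z_t)$ is $P_t\cdot e_t(Z_t)+O(\mathcal E^2+\mathcal E\|e_t\|_{C_b^1})$. Integrate, expand $U$ at $Z_T$, and take expectations. ∎

Two bounded processes enter the results:
$$
G_t=\big(p_t\cdot b(S_t,Z_t,\alpha_t\vee S_t)\big)^+,\qquad L_t=\sigma_t\big(-p_t\cdot\partial_ab(S_t,Z_t,\alpha_t\vee S_t)\big)^+ .\tag{3.3}
$$
The first is the surplus from a win. The second is the marginal cost of overbidding, multiplied by the volatility. For a continuous function $\phi$, define
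$$
\Gamma_\phi(\alpha)=\mathbb E\int_0^TI_t\,\phi(G_t,L_t)\,dt,\qquad 
\Gamma[\phi]=\lim_{\delta\downarrow0}\ \inf\{\Gamma_\phi(\alpha):J(\alpha)\ge V-\delta\}.
$$
The limit is monotone and depends only on the full-information problem.

### 3.2 Policies and information

With $n$ auctions, the drift of $Z$ on $[t_k,t_{k+1})$ is $b_0(Z_t)+I_kb(S_k,Z_t,a_k)$. A policy $\pi$ chooses $a_k$ as a measurable function of a private random seed, the earlier feedback, and the path of $Z$ up to $t_k$. The agency knows the drift of $Z$, so observing $Z$ amounts to observing $\theta\bar W$. We write $J_n(\pi)$ for the payoff, and $V_n^{\rm C}$, $V_n^{\rm W}$ for the suprema over all policies.

We also consider more generous information. Following [1], let $N$ subcampaigns have prices $S_k+v\zeta_k^i$, $i\le N$, where $v>0$ is fixed and the $\zeta_k^i$ are independent standard normal variables. We let the agency see these prices exactly, at no cost, before it chooses $a_k$.

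- **(C+)** adds to (C) the price after every lost auction, and $N=o(n)$ subcampaigns.
- **(W+)** adds to (W) the price after every lost auction, every price with a delay of $\gg n^{1/3}$ auctions, and $N=o(n^{1/3})$ subcampaigns.

### 3.3 The expansions

**Theorem 3.2 (win/loss feedback).** *Under (H1) and (H2),*
$$
V-V_n^{\rm W}=\kappa_*\,\Gamma\big[G^{1/3}L^{2/3}\big]\,\Delta^{1/3}+o(\Delta^{1/3}).
$$
*The same expansion holds under (W+).*

**Theorem 3.3 (censored prices).** *Under (H1) and (H2),*
$$
\sup_{K>0}\Gamma[L\wedge KG]\le\liminf_{n\to\infty}\frac{V-V_n^{\rm C}}{\sqrt{\Delta\log(1/\Delta)}}\le\limsup_{n\to\infty}\frac{V-V_n^{\rm C}}{\sqrt{\Delta\log(1/\Delta)}}\le\Gamma[L].
$$
*The same bounds hold under (C+).*

The two bounds in Theorem 3.3 can differ only through purchases made at vanishing surplus. Theorem 7.1 shows that they coincide for nondegenerate budget models.

**Example 3.4.** In the benchmark of Section 2.2, let the value of an impression be $\mathsf v>s_+$. The constants of $\Delta^{1/3}$ and $\sqrt{\Delta\log(1/\Delta)}$ are, respectively,
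$$
\kappa_*\,\mathbb E\int_0^T(\mathsf v-S_t)^{1/3}\sigma_t^{2/3}dt\qquad\text{and}\qquad\mathbb E\int_0^T\sigma_t\,dt .
$$

## 4 The Brownian barrier problem

Write $\phi_*(G,L)=\kappa_*G^{1/3}L^{2/3}$. The first lemma shows that no bid sequence, however irregular, asymptotically improves on $\kappa_*$.

**Lemma 4.1.** *Let $X_k=B_{kh}$, and let $y_1,\dots,y_m\in[-\infty,\infty)$ be deterministic, with $mh\le R$. Let $\tau$ be the first $k\ge1$ with $X_k>y_k$, or $m+1$ if there is none. Then, as $h\to0$,*
$$
G+h\,\mathbb E\sum_{1\le k<\tau}\big[L(y_k-X_k)-\phi_*(G,L)\big]\ge-o(1),
$$
*uniformly in the sequence and in bounded $R,G,L\ge0$.*

*Proof.* Replacing $f$ by $\lambda f(\cdot/\lambda^2)$ multiplies $\mathsf T$ by $\lambda^2$ and $\mathsf A$ by $\lambda^3$. Hence (2.1) gives $G+L\mathsf A(f)\ge\phi_*(G,L)\mathsf T(f)$ for $f\in\mathcal B$.

We claim that, for bounded lower semicontinuous $f$ on $[0,R']$ with $f(0)>0$,
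$$
G+L\,\mathbb E\int_0^{\tau_f\wedge R'}(f-B)\,dt\ge\phi_*(G,L)\,\mathbb E[\tau_f\wedge R'].\tag{4.1}
$$
Take smooth $f_j\uparrow f$. Extend $f_j$ to an element of $\mathcal B$ that falls so steeply after $R'$ that the additional expected area is at most $1/j$. The times $\tau_{f_j}\wedge R'$ increase to some $\tau_\infty\le\tau_f\wedge R'$. If $\tau_\infty<R'$, then $B_{\tau_\infty}\ge f_i(\tau_\infty)$ for every $i$, so $\tau_\infty=\tau_f$. The area of $f_j$ before $R'$ is at most that of $f$. This proves (4.1).

If some $y_k=-\infty$, cut the sequence just before the first such index. Put $y_0=0$, $\omega=h^{1/3}$ and $R'=(m+1)h$. Define
$$
f=y_k+\omega\ \text{ on }(kh,(k+1)h),\qquad f(kh)=y_k\wedge(y_{k-1}+\omega)\ \text{ for }1\le k\le m,
$$
and extend $f$ continuously to the two endpoints. Let $\mathrm{osc}$ be the largest oscillation of $B$ on a grid interval. Then $\tau_f\wedge R'\le h\tau$, with equality almost surely on $\{\mathrm{osc}<\omega\}$. The area in (4.1) is at most
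$$
h\sum_{1\le k<\tau}(y_k-X_k)+R'(\omega+\mathrm{osc}).
$$
Since $\mathbb E\,\mathrm{osc}\to0$ and $\mathbb P(\mathrm{osc}\ge\omega)\to0$, the lemma follows. ∎

The second lemma shows that repeated use of a barrier is stable under small errors.

**Lemma 4.2.** *Fix $f\in\mathcal B$, and let $B$ be a Brownian motion in some filtration. Consider successive cycles on the grid $h\mathbb N$, the first starting at $0$. During a cycle started at $\rho$, an adapted gap $D_t$ satisfies*
$$
|D_t-f(t-\rho)+B_t-B_\rho|\le\omega .
$$
*The cycle ends, and the next begins, at the first grid time $t>\rho$ with $D_t<0$. Let $\nu(u)$ count the cycles completed by time $u$. If $h,\omega\to0$ and $H\to\infty$, then*
$$
\sup_{u\le H}\mathbb E\left[\Big|\nu(u)-\frac u{\mathsf T(f)}\Big|+\Big|h\sum_{0<t\le u}D_t^+-\frac{u\,\mathsf A(f)}{\mathsf T(f)}\Big|\right]=o(H).
$$

*Proof.* Let $\vartheta_i$ and $c_i$ be the length and the area $h\sum D_t^+$ of cycle $i$. In terms of the Brownian motion restarted at the beginning of the cycle, $\vartheta_i$ lies between $\tau_{f-\omega}$ and the first grid time with $B>f+\omega$. Brownian motion crosses a Lipschitz curve immediately after hitting it, so both bounds tend almost surely to $\tau_f$. Both are dominated by $1+\sup\{t:B_t\le f(t)+1\}$, which has an exponential tail.

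By dominated convergence, the conditional means of $(\vartheta_i,c_i)$ given the past tend uniformly to $(\mathsf T,\mathsf A)$. The conditional second moments are bounded.

The index $\bar\nu=\nu(u)+1$ is a bounded stopping time for the sequence of cycles. Optional stopping gives, with errors measured in $L^1$,
$$
\sum_{i\le\bar\nu}(\vartheta_i,c_i)=\bar\nu\,(\mathsf T,\mathsf A)+o(\mathbb E\bar\nu)+O(\sqrt{\mathbb E\bar\nu}).
$$
The last cycle contributes $O(\sqrt{\mathbb E\bar\nu})$, because $\vartheta_{\bar\nu}^2+c_{\bar\nu}^2\le\sum_{i\le\bar\nu}(\vartheta_i^2+c_i^2)$. The first coordinate therefore gives $\mathbb E\bar\nu=O(H)$ and $\bar\nu=u/\mathsf T+o(H)$. The second gives the estimate for the area. ∎

## 5 Lower bounds on the loss

We compare a policy with an informed agent who copies it and repairs some of its mistakes. That agent's payoff is at most $V$, up to a negligible error.

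### 5.1 Repairing a policy

To any adapted bid sequence, including one that uses $S_k$, associate the control $\alpha_t=I_k(a_k\vee S_t)$ on $[t_k,t_{k+1})$. The two drifts differ by $O(|S_t-S_k|)$ in $C_b^1$. Hence
$$
J_n=J(\alpha)+O(\sqrt\Delta)\le V+C\sqrt\Delta.\tag{5.1}
$$

Fix a policy $\pi$ under (C+) or (W+). Let $\mathcal F_t$ be generated by the seed, the two Brownian motions up to $t$, and the $\zeta_k^i$ with $t_k\le t$. In this section $Z,p,G,L$ refer to the associated control $\alpha^\pi$. All error terms are uniform in $\pi$.

Set $y_k=\Psi^{-1}(a_k)$, with value $\pm\infty$ for bids beyond the range of $\Psi$, and $D_k=y_k-\xi_k$. Fix $R>0$ and an integer $M\ge1$. Divide the auctions $1,\dots,n-1$ into blocks of $m=\lceil R/\varepsilon\rceil$, discarding the remainder. Let $\chi_k$ indicate that auction $k$ is among the first $M$ losses of its block. For each block define the bounded variables
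$$
\mathcal K=\sum_k\big[L_k(D_k^+\wedge2M\varepsilon)+\chi_kG_k\big],\qquad \mathcal T=\varepsilon\sum_kI_k\,\phi(G_k,L_k).
$$
Call a block *calm* if $(\xi,Z,p)$ oscillates by at most $n^{-1/8}$ between the auction preceding the block and its last auction.

**Lemma 5.1.** *The expected proportion of calm blocks tends to one, and*
$$
V-J_n(\pi)\ge\Delta\sum_{\rm blocks}\mathbb E\mathcal K-o(\varepsilon),\qquad \Delta\sum_{\rm blocks}\mathbb E\mathcal T=\varepsilon\,\Gamma_\phi(\alpha^\pi)+o(\varepsilon).
$$

*Proof.* By Doob's inequality, the expected squared oscillations of $(\xi,Z,p)$ over the intervals of any deterministic partition have a bounded sum. So the expected number of blocks that are not calm is $O(n^{1/4})$, out of order $n\varepsilon$ blocks. The same bound and the uniform continuity of $\phi$ on bounded sets give the identity for $\mathcal T$.

Now modify the bids generated by $\pi$. If $I_k=1$ and $L_k>0$, lower the bid by $\Psi(\xi_k+D_k\wedge2M\varepsilon)-\Psi(\xi_k)$, so that it still wins. If $\chi_k=1$ and $G_k>0$, bid $S_k$. The original policy continues to run on its original feedback.

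Lemma 3.1 applies to the modified discrete system, with $\mathbb E\mathcal E^2=O(\varepsilon^2)$. Freezing $(S,Z,p)$ at auction times costs $O(\sqrt\Delta)$ by the oscillation bound. The modified payoff is therefore $J(\alpha^\pi)+\Delta\sum\mathbb E\mathcal K+o(\varepsilon)$. Apply (5.1) to both bid sequences. ∎

We next study one block, numbering its auctions $1,\dots,m$ and the preceding auction $0$. In statements about a block, $o(1)$ may include terms whose average over the blocks tends to zero.

Let $\mathbb Q$ agree with $\mathbb P$ up to auction $0$, and make the subsequent increments of $\xi$ in the block an independent Brownian motion. In (W+), also replace the subcampaign prices in the block by independent $N(S_0,v^2)$ variables. By Girsanov's theorem, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $O(m\Delta)$ in (C+) and $O(m\Delta+Nm^2\Delta)$ in (W+). Both tend to zero. By Pinsker's inequality, expectations of bounded variables change by $o(1)$.

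### 5.2 Censored prices

Take $M=1$, $R=1/K$ and $\phi=L\wedge KG$. Fix $\vartheta\in(0,1/2)$, and call a win *tight* if $D_k<(1-2\vartheta)\varepsilon$. We claim that the expected number of tight wins before the first loss of the block is $o(m)$.

Work under $\mathbb Q$, conditionally on $\mathcal F_{t_{k-1}}$ and $\bar W$. Then $X=(\xi_k-\xi_{k-1})/\sqrt\Delta$ is standard normal. The event $\{y_k-\xi_{k-1}\le(1-\vartheta)\varepsilon\}$ depends only on the $N$ current subcampaign prices. Let $e(x)$ be its probability given $X=x$. Comparing Gaussian laws by Pinsker's inequality and by Cauchy–Schwarz gives
$$
|e(x)-e(0)|\le C|x|\sqrt{N\Delta},\qquad e(0)^2\le e(x)\exp(CN\Delta x^2).
$$
Let $w_k$ and $u_k$ be the conditional probabilities of a tight win and of a loss, and put $x_n=\sqrt{\log(1/\Delta)}$. Since $N\Delta\to0$,
$$
w_k\le\mathbb Q(X>\vartheta x_n)+\mathbb E_{\mathbb Q}\,e(X)\le e(0)+o(1),
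$$
$$
u_k\ge\int_{(1-\vartheta)x_n}^{(1-\vartheta)x_n+1}e(x)\frac{\exp(-x^2/2)}{\sqrt{2\pi}}\,dx\ge e(0)^2\,\Delta^{(1-\vartheta)^2/2+o(1)} .
$$
As $\varepsilon=\Delta^{1/2+o(1)}$, we obtain $w_k\le o(1)(1+u_k/\varepsilon)$. The sum of the $u_k$ up to and including the first loss has expectation at most one. This proves the claim.

Now consider a calm block. A win that is not tight contributes at least $(1-2\vartheta)\varepsilon L_k$ to $\mathcal K$. If the block has a first loss at $k'$, every tight win has $G_k=G_{k'}+o(1)$. The tight wins then contribute at most $G_{k'}+o(1)$ to $\mathcal T$, while the loss contributes $G_{k'}$ to $\mathcal K$. If there is no loss, the claim controls the tight wins. Thus
$$
\mathbb E\mathcal K\ge(1-2\vartheta)\mathbb E\mathcal T-o(1).
$$
Since $\vartheta$ is arbitrary, Lemma 5.1 yields
$$
V-J_n(\pi)\ge\varepsilon\,\Gamma_{L\wedge KG}(\alpha^\pi)-o(\varepsilon).\tag{5.2}
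$$

### 5.3 Win/loss feedback

Take $\phi=\phi_*$ and $R\ge1$. In this subsection $C$ does not depend on $R$ or $M$. Put
$$
X_k=(\xi_k-\xi_0)/\varepsilon,\qquad Y_k=(y_k-\xi_0)/\varepsilon,\qquad \Omega_1=\{\max_k|X_k|\le M/2\}.
$$
Under $\mathbb Q$, $X$ is a Gaussian random walk with step variance $\Delta/\varepsilon^2=\varepsilon$. Call a bid *near* if $Y_k\le M$, and *far* otherwise.

Let $\bar G,\bar L$ be the quantities (3.3) at auction $0$, with the bid replaced by $S_0$. Let $\nu$ be the number of losses in the block, capped at $M$. Let $\rho$ be the index of the $M$th loss, or $m$ if there are fewer losses. Define
$$
\mathcal D=\bar G\nu+\varepsilon\sum_{k\le\rho,\ k\text{ near}}I_k\big[\bar L(Y_k-X_k)-\phi_*(\bar G,\bar L)\big].
$$

*Step 1: for $M$ large depending on $R$, we have $\mathbb E[\mathcal D\mathbf 1_{\Omega_1}]\ge-C-o(1)$.*

The variable is bounded, so we may work under $\mathbb Q$. Run the policy in an experiment where every far bid is reported and treated as a win. Let $\mathcal D'$ be the resulting variable. It equals $\mathcal D$ on $\Omega_1$.

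Condition on everything up to auction $0$, on $\bar W$, and on the subcampaign prices. For large $n$ this fixes all delayed prices received during the block. Start a cycle at auction $0$ and at each of the first $M-1$ reported losses. Given the past at the start of a cycle, the bids planned until the next loss are deterministic, because wins reveal nothing else.

Condition further on the increments of $X$ at the planned far bids. Delete those auctions, and subtract their increments from the later bids. What remains is the setting of Lemma 4.1, with $h=\varepsilon$. There are at most $\min(\nu+1,M)$ cycles. Summing the lemma over them gives $\mathbb E_{\mathbb Q}\mathcal D'\ge-C-o(1)$.

Finally, $\mathcal D'\le CR(M+\max|X_k|)$. Gaussian tails give $\mathbb E_{\mathbb Q}[\mathcal D'\mathbf 1_{\Omega_1^c}]\le1$ for large $M$.

*Step 2: comparison of $\mathcal K$ and $\mathcal T$.*

On $\Omega_1$, a far bid wins with $D_k\ge M\varepsilon/2$. Young's inequality gives $L_kM/2\ge\phi_*(G_k,L_k)-CM^{-2}$. A near bid has $D_k\le2M\varepsilon$ and, in a calm block, $(G_k,L_k)=(\bar G,\bar L)+o(1)$. Hence, on $\Omega_1$ and in a calm block,
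$$
\mathcal K-\mathcal T\ge\mathcal D-CR\bar G^{1/3}\mathbf 1_{\{\nu=M\}}-CRM^{-2}-o(1).
$$
The second term on the right accounts for the near bids after $\rho$. It satisfies
$$
R\bar G^{1/3}\mathbf 1_{\{\nu=M\}}\le1+R^3\bar G\nu/M\le1+R^3\mathcal K/M+o(1).
$$
Outside $\Omega_1$, use $\mathcal K\ge0$ and $\mathcal T\le CR$. Taking $M$ large depending on $R$, we obtain
$$
(1+1/R)\,\mathbb E\mathcal K\ge\mathbb E\mathcal T-C-o(1).
$$

There are at most $n\varepsilon/R$ blocks. Lemma 5.1 therefore gives
$$
(1+1/R)\big(V-J_n(\pi)\big)\ge\varepsilon\big(\Gamma_{\phi_*}(\alpha^\pi)-C/R\big)-o(\varepsilon).\tag{5.3}
$$

## 6 An asymptotically optimal policy

The policy works on two time scales. A fully observed control problem determines what to do during each period, and a fast rule follows the price within the period.

### 6.1 The planning problem

Let $\ell$ be a multiple of $\Delta$, with $\ell\sim\Delta^{1/2}$ in (C) and $\ell\sim\Delta^{2/5}$ in (W). Set $T_j=j\ell$ and $\eta=\varepsilon^{5/9}$. We ignore the last incomplete period, at a cost $O(\ell)=o(\varepsilon)$.

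Fix $f\in\mathcal B$ and $M\ge1$. For $\lambda\in[1/M,M]$, define
$$
(\bar D_\lambda,\bar E_\lambda)=(1,0)\ \text{ in (C)},\qquad(\bar D_\lambda,\bar E_\lambda)=\Big(\frac{\lambda\mathsf A(f)}{\mathsf T(f)},\frac1{\lambda^2\mathsf T(f)}\Big)\ \text{ in (W)}.
$$
These will be the mean overbid and the loss frequency, in units of $\varepsilon$. With $s=\Psi(x)$, the available actions $u$ have the following drifts.

| Action | Drift $F(x,z;u)$ |
|---|---|
| pass | $b_0(z)$ |
| high bid $w\in[\eta,1]$ | $b_0(z)+b(s,z,s+w(\bar a-s))$ |
| tracking at scale $\lambda$ | $b_0(z)+b(s,z,s)+\varepsilon\,[\bar D_\lambda\Psi'(x)\partial_ab-\bar E_\lambda b]\,(s,z,s)$ |

Extend $F$ linearly to probability measures $\nu$ on this compact action set. Its $C_b^2$ norm in $(x,z)$ is uniformly bounded. The planning problem maximizes the expectation of $U$ at the final state of
$$
z_{j+1}=z_j+\ell F(\xi_{T_j},z_j;\nu_j)+\theta(\bar W_{T_{j+1}}-\bar W_{T_j}).\tag{6.1}
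$$
Let $v_j(x,z)=\max_\nu Q_j(x,z,\nu)$ be its Bellman equation.

For a fixed sequence $(\nu_i)$ adapted to the Brownian increments, the final state has bounded first and second derivatives in the initial condition, by Gronwall's lemma. Taking suprema shows that $v_j$ and $Q_j(\cdot,\cdot,\nu)$ are Lipschitz and semiconvex, uniformly in $j,\nu,n$. Also, $Q_j$ depends on $\nu$ only through $F(x,z;\nu)\in\mathbb R^d$. By Carathéodory's theorem, a measurable maximizer can be chosen with at most $d+1$ atoms.

### 6.2 The bidding rule

**Algorithm 1.** Start from $\hat z_0=Z_0$ and $\hat\xi_0=\xi_0$. In period $j$:

1. **Locate the price.** In (C), bid $\bar a$ at $T_j$ and set $\hat\xi_j=\xi_{T_j}$. In (W), obtain $\hat\xi_j$ by bisecting $[-\log n,\log n]$ with the $\lceil\log_2n\rceil$ auctions just before $T_j$.
2. **Plan.** Choose a maximizer $\hat\nu_j$ of $Q_j(\hat\xi_j,\hat z_j,\cdot)$. Split the period into at most $d+1$ runs, with lengths proportional to its weights.
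3. **Bid.** To pass, bid zero. Otherwise:
   - In (C), bid $\bar a$ at the start of a run and after any loss. At other auctions, bid $S_{k-1}+w(\bar a-S_{k-1})$ for a high bid, and $\Psi(\xi_{k-1}+\varepsilon)$ for tracking.
   - In (W), a high bid is $\hat s+w(\bar a-\hat s)$, where $\hat s=\Psi(\hat\xi_j)$. A tracking run begins with a bisection, which gives an estimate $x'$ at a time $t'$. Then bid $\Psi(y_k)$, where
   $$y_k=x'+\lambda\varepsilon\,f\big((t_k-t')/(\lambda\varepsilon)^2\big).$$
   After each loss, reset $(t',x')$ to $(t_k,y_k)$.
4. **Update.** Compute $\hat z_{j+1}$ from (6.1), using $(\hat\xi_j,\hat z_j,\hat\nu_j)$.

**Proposition 6.1.** *Let $\phi(G,L)=\min_{\lambda\in[1/M,M]}(\bar D_\lambda L+\bar E_\lambda G)$. Algorithm 1 satisfies*
$$
J_n\ge J(\alpha)-\varepsilon\,\Gamma_\phi(\alpha)-o(\varepsilon),
$$
*uniformly over all full-information controls $\alpha$.*

*Proof.* We use two elementary facts. First, if errors $e_j$ are added to a recursion of the form (6.1), with the actions held fixed, Gronwall's lemma bounds the change of its final state in $L^1$ by
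$$
C\max_j\mathbb E\Big|\sum_{i<j}e_i\Big|.\tag{6.2}
$$
Second, call $\mathcal F_{T_{j+1}}$-measurable variables $e_j$ *Itô errors* if
$$
\|e_j\|_2\le C\ell^{3/2},\qquad\|\mathbb E[e_j\mid\mathcal F_{T_j}]\|_2\le C\ell^2 .
$$
Their partial sums are $O(\ell)$ in $L^2$, by orthogonality. Consider $\int_{T_j}^{T_{j+1}}F(\xi_t,Z_t;\nu_t)dt$ with $\nu$ adapted. Replacing $(\xi_t,Z_t)$ by its value at either endpoint produces an Itô error. This follows from Itô's formula conditionally on $\mathcal F_t$ for the right endpoint. For the left endpoint we use it only when the whole schedule $\nu$ is $\mathcal F_{T_j}$-measurable.

*Step 1: rounding the control.* When $I_t=0$, let $\nu_t$ be the action pass. Otherwise write $\alpha_t=S_t+w_t(\bar a-S_t)$. If $w_t\ge\eta$, use the high bid $w_t$. If $w_t<\eta$, give weight $w_t/\eta$ to the high bid $\eta$, and the remaining weight to tracking at a scale attaining $\phi(G_t,L_t)$.

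The mixture preserves the mean of $w$. Apart from the explicit $\varepsilon$ term, it therefore changes the drift by $O(\eta^2)=o(\varepsilon)$ in $C_b^1$. Let $\tilde Z$ have drift $F(\xi_t,\tilde Z_t;\nu_t)$. Lemma 3.1 gives
$$
\mathbb E\,U(\tilde Z_T)\ge J(\alpha)-\varepsilon\Gamma_\phi(\alpha)-o(\varepsilon).
$$

*Step 2: delaying the control.* In (6.1), use $\bar\nu_j=\ell^{-1}\int_{T_{j-1}}^{T_j}\nu_t\,dt$, and pass in period $0$. This is admissible. Up to an Itô error, the drift of $\tilde Z$ over period $j$ is $\ell F(\xi_{T_{j+1}},\tilde Z_{T_{j+1}};\bar\nu_{j+1})$. Its differences from $\ell F(\xi_{T_j},\tilde Z_{T_j};\bar\nu_j)$ telescope to $O(\ell)$. By (6.2),
$$
v_0(\xi_0,Z_0)\ge\mathbb E\,U(\tilde Z_T)-C\ell .
$$

*Step 3: planning with an estimated price.* Let $\hat z_{\rm end}$ be the final planned state. We show that
$$
\mathbb E\,U(\hat z_{\rm end})\ge v_0(\xi_0,Z_0)-o(\varepsilon).\tag{6.3}
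$$
In (C) there is no estimation error, so consider (W).

Here and in Step 4, we discard an event whose probability is smaller than every power of $1/n$. Outside it, $|\xi|\le\log n$, and $(\xi,Z)$ moves by at most $C\sqrt u\log n$ on any interval of length $u\ge\Delta$. Each bisection then has error at most $\delta=\sqrt\Delta\log^2n$.

For a suitable $C$, the functions
$$
\Phi(x)=v_j(x,\hat z_j)+Cx^2\qquad\text{and}\qquad Q_j(x,\hat z_j,\hat\nu_j)+Cx^2
$$
are convex, and the second touches the first from below at $\hat\xi_j$. They have a common supporting line there. Consequently,
$$
v_j(\xi_{T_j},\hat z_j)-Q_j(\xi_{T_j},\hat z_j,\hat\nu_j)\le\delta\,\Phi''\big([\xi_{T_j}-\delta,\xi_{T_j}+\delta]\big).\tag{6.4}
$$
Since $v_j$ is Lipschitz, the measure $\Phi''$ has bounded mass on every unit interval.

Condition on $\mathcal F_{T_{j-1}}$ and $\bar W$, which fixes $\hat z_j$. The variable $\xi_{T_j}$ lies within $C\ell^{3/2}\log n\le\delta$ of its Euler approximation, which is conditionally Gaussian with variance $\ell$. So the expected loss in (6.4) is $O(\delta^2/\sqrt\ell)$. Using $\hat\xi_j$ in the update costs a further $O(\ell\delta)$ per period. The total is $O(\delta^2\ell^{-3/2}+\delta)=O(\Delta^{2/5}\log^4n)$, which proves (6.3).

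*Step 4: executing the plan.* We claim that the actual state satisfies
$$
Z_{T_{j+1}}=Z_{T_j}+\ell F(\hat\xi_j,Z_{T_j};\hat\nu_j)+\theta(\bar W_{T_{j+1}}-\bar W_{T_j})+e_j+e_j',\tag{6.5}
$$
where $e_j$ is an Itô error and $\mathbb E|e'_j|=o(\varepsilon\ell)$ uniformly in $j$.

Locating the price and rounding the runs take $O(1)$ auctions per period in (C), and $O(\log n)$ in (W). In both cases they occupy a time $o(\varepsilon\ell)$.

All high bids win. Indeed, $\eta\gg\sqrt\Delta\log n$ in (C), and $\eta\gg\sqrt\ell\log n$ in (W). Their drift is $F(\xi_t,Z_t;w)+O(\sqrt\Delta)$ in $L^1$ in (C). It is exactly $F(\hat\xi_j,Z_t;w)$ in (W).

A tracking bid in (C) loses only if $\xi_k-\xi_{k-1}>\varepsilon$, which has probability $O(\sqrt\Delta)$. The bid equals $S_k+\varepsilon\sigma_k+O(\sqrt\Delta)$ in $L^1$. The drift is therefore $F(\xi_t,Z_t;\lambda)+o(\varepsilon)$ in $L^1$.

For tracking in (W), the gap $y_k-\xi_k$ starts each cycle positive and moves by at most $\delta$ per auction. Thus every reset value $x'$ lies within $\delta$ of $\xi_{t'}$. Rescale space by $\lambda\varepsilon$ and time by $(\lambda\varepsilon)^2$. Lemma 4.2 applies with
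$$
h=\varepsilon/\lambda^2,\qquad\omega=C(\delta+\ell\log n)/\varepsilon,\qquad H=\ell/(\lambda\varepsilon)^2 .
$$
To make its hypothesis hold surely, replace the gaps by exact Brownian gaps from the first violation onwards. This changes them only on the discarded event. For a run of duration $\ell'$, the lemma gives, in $L^1$,
$$
\Delta\sum_k(y_k-\xi_k)^+=\varepsilon\ell'\bar D_\lambda+o(\varepsilon\ell),\qquad\Delta\sum_k(1-I_k)=\varepsilon\ell'\bar E_\lambda+o(\varepsilon\ell).
$$
Cycle lengths have exponential tails, so we may also assume $|y_k-\xi_k|\le\varepsilon\log^3n$. Taylor's formula then gives
$$
I_k\,b(S_k,Z_t,a_k)=b+(y_k-\xi_k)^+\sigma_t\,\partial_ab-(1-I_k)b+o(\varepsilon),
$$
with $b$ and $\partial_ab$ evaluated at $(S_t,Z_t,S_t)$. These coefficients vary by $o(1)$ during the period. The integrated drift of the run is therefore $\int F(\xi_t,Z_t;\lambda)dt+o(\varepsilon\ell)$.

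The schedule of runs is $\mathcal F_{T_j}$-measurable. Freezing $(\xi,Z)$ at $T_j$ thus gives an Itô error, and replacing $\xi_{T_j}$ by $\hat\xi_j$ costs $o(\varepsilon\ell)$. This proves (6.5). By (6.2), $J_n=\mathbb E\,U(\hat z_{\rm end})+o(\varepsilon)$. Steps 1–3 complete the proof. ∎

### 6.3 Proof of Theorems 3.2 and 3.3

Choose controls $\alpha_n$ with $J(\alpha_n)\ge V-\varepsilon^2$ and $\Gamma_\phi(\alpha_n)\le\Gamma[\phi]+1/n$. Proposition 6.1 gives $\limsup(V-V_n)/\varepsilon\le\Gamma[\phi]$.

In (C), $\phi=L$. In (W), as $M\to\infty$, the function $\phi$ converges uniformly on bounded sets to
$$
\inf_{\lambda>0}(\bar D_\lambda L+\bar E_\lambda G)\le\frac{1+\mathsf A(f)}{\mathsf T(f)}\,G^{1/3}L^{2/3}.
$$
Optimizing over $f$ proves the upper bounds. They remain valid with more information.

Conversely, let $\pi_n$ be within $\varepsilon^2$ of optimal under (C+) or (W+). The upper bounds and (5.1) give $J(\alpha^{\pi_n})\to V$. Hence $\liminf\Gamma_\phi(\alpha^{\pi_n})\ge\Gamma[\phi]$ for every continuous $\phi$. Apply (5.2) and let $K\to\infty$, or apply (5.3) and let $R\to\infty$. These lower bounds remain valid with less information. ∎

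In particular, Algorithm 1 attains the expansion of Theorem 3.2 if $f$ runs through a minimizing sequence and $M\to\infty$, both sufficiently slowly.

## 7 Campaigns with a budget

Consider the criterion
$$
J(\alpha)=\mathbb E\Big[\int_0^TI_t\,r(t,S_t,\alpha_t)\,dt-g(Y_T)\Big],\qquad Y_t=B_0-\int_0^tI_u\,c(S_u,\alpha_u)\,du .\tag{7.1}
$$
We assume that $r,c,g$ are smooth, $r$ is concave in the bid, $c$ is affine in the bid with $c(s,s)>0$, and $g$ is convex with bounded second derivative. The state $(t,Y,\int Ir)$ is bounded, so the smoothness conditions in (H2) hold after a modification outside its range.

Relax the problem by allowing the agency to win a fraction $q_t\in[0,1]$ of the auctions with a bid $a_t\in[S_t,\bar a]$. In the variables $(q,qa)$, the criterion is concave and continuous on a closed bounded convex subset of $L^2$. A maximizer adapted to $W$ therefore exists. Let $Y^*$ be its budget, and define
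$$
\Lambda_t=-\mathbb E[g'(Y_T^*)\mid\mathcal F_t],\qquad h_t(a)=r(t,S_t,a)-\Lambda_t\,c(S_t,a),
$$
$$
G_t^*=h_t(S_t)^+,\qquad L_t^*=\sigma_t\big(-h_t'(S_t)\big)^+ .
$$
Thus $\Lambda$ is the marginal value of the budget. Finally, let $\psi(t,x)=r(t,s,s)/c(s,s)$ with $s=\Psi(x)$, and consider the condition

- **(ND)** $\mathcal A\psi:=\partial_t\psi+\mu\,\partial_x\psi+\tfrac12\partial_{xx}\psi\ne0$ Lebesgue-almost everywhere.

**Theorem 7.1.** *For the model (7.1), if $r$ and $c$ do not depend on $s$, then*
$$
\lim_{n\to\infty}\frac{V-V_n^{\rm W}}{\Delta^{1/3}}=\kappa_*\,\mathbb E\int_0^T(G_t^*)^{1/3}(L_t^*)^{2/3}dt .
$$
*For general $r$ and $c$, if (ND) holds, then*
$$
\lim_{n\to\infty}\frac{V-V_n^{\rm C}}{\sqrt{\Delta\log(1/\Delta)}}=\mathbb E\int_0^TL_t^*\,\mathbf 1_{\{G_t^*>0\}}\,dt .
$$
*The limits are unchanged under (W+) and (C+).*

The proof uses the following lemma, established in Appendix B.

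**Lemma 7.2.** *Under (ND), $h_t(S_t)\ne0$ for $dt\otimes d\mathbb P$-almost every $(t,\omega)$.*

*Proof of Theorem 7.1.* Put $H_t=\big(\max_{a\in[S_t,\bar a]}h_t(a)\big)^+$. The first-order condition for the relaxed maximizer is $q_t^*h_t(a_t^*)=H_t$. If $V^{\rm rel}$ is the relaxed value, every control therefore satisfies
$$
V^{\rm rel}-J(\alpha)=\mathbb E\int_0^T\big(H_t-I_th_t(\alpha_t)\big)dt+\mathbb E\big[g(Y_T)-g(Y_T^*)-g'(Y_T^*)(Y_T-Y_T^*)\big].
$$
Both terms are nonnegative. Relaxed controls are limits of rapidly alternating ordinary controls (the chattering lemma [12]), so $V^{\rm rel}=V$.

Along a maximizing sequence, both terms tend to zero. The second dominates a positive multiple of $\mathbb E|g'(Y_T)-g'(Y_T^*)|^2$. Hence the budget component of $p$ converges to $\Lambda$ in $L^2$. The first term shows that $I_th_t(\alpha_t)\to H_t$ in measure.

We now inspect the maximizers $(i,a)$ of $i\,h_t(a)$ over $\{0,1\}\times[S_t,\bar a]$.

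- If $h_t'(S_t)\ge0$, a maximizer with $i=1$ has $h_t'(a)\ge0$, so $L=0$.
- If $h_t'(S_t)<0$, a maximizer with $i=1$ has $a=S_t$. Moreover $i=1$ when $h_t(S_t)>0$, and $i=0$ when $h_t(S_t)<0$.

By compactness, $I\phi(G,L)\to\phi(G^*,L^*)$ in measure for every continuous $\phi$ that vanishes on both axes. Under (ND), Lemma 7.2 also gives $IL\to L^*\mathbf 1_{\{G^*>0\}}$. All these variables are bounded. Theorems 3.2 and 3.3, with monotone convergence as $K\to\infty$, give the result. ∎

**Example 7.3.** After integrating out the performance process, both models computed in [1] have the form (7.1) with $g(y)=y^2$. In the notation of that paper:

| Model | Reward $r$ | Payment $c$ |
|---|---|---|
| linear–quadratic | $\gamma\cdot(T-t)+\beta a-\kappa(1+\beta)^2a^2$ | $(1+\beta)a$ |
| seasonal | $\gamma(t)(T-t)a+\beta s-\kappa(1+\beta)^2a^2$ | $(1+\beta)s$ |

To keep prices inside the bid range, let $\Psi$ be a logistic function and let $\xi$ be an Ornstein–Uhlenbeck process with constant or sinusoidal mean. Then $\mathcal A\psi$ is real-analytic. As $x\to\infty$, it tends to $\partial_t\psi(t,\infty)$, which is nonzero near $t=T$ when $\gamma>0$. Thus (ND) holds for both models, and the censored limit applies to each. The win/loss limit also applies to the first.

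## 8 Discussion and conclusion

With frequent auctions, the agency's own outcomes suffice to approach the full-information value. The first-order loss can be computed without solving a filtering problem. It requires the full-information adjoint and, for win/loss feedback, one universal constant.

**Operational implications.** In the budget models, a first-order loss arises only when the agency wants to win and would like to pay exactly the market price. Prompt reporting of prices after wins improves the rate from $\Delta^{1/3}$ to $\sqrt{\Delta\log(1/\Delta)}$. Reporting prices after losses does not even improve the constant. This contrasts with independent prices, where that feedback improves the regret exponent [7]. Under win/loss feedback, a linear sawtooth is strictly suboptimal, but its first-order loss is within 18% of the minimum.

**Limitations and outlook.** We assume known smooth coefficients, additive campaign noise, and a price that stays inside the bid range. The main campaign faces the common price without idiosyncratic noise, as in [1]. When optimal purchases occur at zero surplus, Theorem 3.3 gives only two bounds. We have no closed form for $\kappa_*$, and we do not treat $N$ of order $n^{1/3}$ or more in (W), or of order $n$ or more in (C).

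## Appendix A. Proof of Proposition 2.1

*Upper bound.* Take $f(t)=1-t$. From a gap $y$, the expected remaining time is $y$ and the expected remaining area is $(y^2+y)/2$. Hence $\mathsf T=\mathsf A=1$, and rescaling by $\lambda=2^{1/3}$ gives the value $3/4^{1/3}$.

Suppose that this value were $\kappa_*$. Then $\phi_*(1/2,1)=3/2$. With $D_t=1-t-B_t$, inequality (4.1) would give
$$
\mathbb E\big[\mathbf 1_{\{\tau_f>R\}}(D_R^2/2-D_R)\big]\le0\qquad\text{for every }R.
$$
Given survival, $D_R$ has density proportional to $e^{-y-y^2/(2R)}\sinh(y/R)$. This law converges, with its moments, to $ye^{-y}dy$. Under the limit, $y^2/2-y$ has mean $1$, a contradiction.

*Lower bound.* Fix $f\in\mathcal B$, and let $\rho_t$ be the density of $f(t)-B_t$ on $\{\tau_f>t\}$. For $t>0$ it is smooth, has Gaussian decay, and satisfies
$$
\partial_t\rho=\tfrac12\partial_{yy}\rho-f'\partial_y\rho\quad(y>0),\qquad\rho_t(0)=0 .
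$$
Put $q=\int\rho_t$ and $\bar\rho=\rho_t/q$. Define
$$
m=\int y\bar\rho,\qquad x=\Big(\int\bar\rho^2\Big)^{-1},\qquad e=\int(\partial_y\bar\rho)^2 .
$$
Since $\frac d{dt}\int\rho^2=-\int(\partial_y\rho)^2$, we have $\dot x=2x\dot q/q+x^2e$. We use three inequalities:
$$
e\ge\frac{16\pi^2}{27x^3},\qquad m\ge\frac{4x}9,\qquad e\ge\frac{768}{625\,m^3}.\tag{A.1}
$$
The first is the sharp Nash inequality $\|u\|_2^6\le\frac{27}{16\pi^2}\|u'\|_2^2\|u\|_1^4$ on $\mathbb R$ [13]. The second follows from
$$
2m\le\int(3m-y)^+\bar\rho\le(9m^3/x)^{1/2}.
$$
For the third, take $R=5m/2$ and integrate by parts:
$$
\frac{2m}3\le\int_0^R\Big(\frac{2R}3-y\Big)\bar\rho\,dy=\int_0^R\frac{(R-y)(R-3y)}6\,\partial_y\bar\rho\,dy\le\Big(\frac{eR^5}{270}\Big)^{1/2}.
$$

Let $\bar x=x\wedge0.96$ and $k(x)=\frac{27}{16\pi^2}\bar x^3(1-4\bar x/9)$. We claim that $m+k(x)e\ge1$. For $x\le0.96$, this follows from the first two inequalities in (A.1). For $x>0.96$ we have $k>0.0867$. The third inequality, followed by minimization over $m$, then gives $m+ke\ge\frac43(3.6864\,k)^{1/4}>1$.

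Define $\Phi(0)=-0.238$ and $\Phi'(x)=k(x)/x^2$. This function is increasing and bounded. On $[0,0.96]$,
$$
\Phi+2x\Phi'=-0.238+\frac{27}{16\pi^2}\Big(\frac52x^2-\frac{28}{27}x^3\Big)\le-0.238+0.2371<0,
$$
and $\Phi+2x\Phi'$ decreases beyond $0.96$. Since $\dot q\le0$,
$$
\frac d{dt}\big[q\,\Phi(x)\big]=\dot q\,(\Phi+2x\Phi')+q\,k(x)e\ge q(1-m).
$$
Integrating over $(0,\infty)$ gives $\mathsf T(f)-\mathsf A(f)\le0.238$. Apply this to the rescaling of $f$ by $\lambda=0.238^{1/3}$. We obtain $(1+\mathsf A(f))/\mathsf T(f)\ge0.238^{-1/3}>1.61$. ∎

## Appendix B. Proof of Lemma 7.2

Let $X_t=\psi(t,\xi_t)-\Lambda_t$, so that $h_t(S_t)=c(S_t,S_t)X_t$. The process $X$ has drift $\mathcal A\psi(t,\xi_t)$. We show that this drift vanishes almost everywhere on $\{X=0\}$. Since $\xi_t$ has a density, (ND) then gives the lemma. An argument is needed because a general Itô process can stick at zero with nonzero drift.

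The relaxed value function $\mathcal V(t,x,y)$ is concave and uniformly semiconvex in $y$. Hence $\partial_y\mathcal V$ exists and is uniformly Lipschitz in $y$. Use the optimal continuation from a budget perturbed by $y$. Dynamic programming gives
$$
\mathcal V(t,\xi_t,Y_t^*+y)-\mathcal V(t,\xi_t,Y_t^*)\ge y\Lambda_t-Cy^2,
$$
so $\Lambda_t=\partial_y\mathcal V(t,\xi_t,Y_t^*)$. The budget is Lipschitz in time. Therefore, given $\mathcal F_t$, the variable $X_{t+u}$ is within $Cu$ of a function of $\xi_{t+u}$.

By Lebesgue differentiation and conditional bounded convergence, almost every $(t,\omega)$ with $X_t=0$ satisfies
$$
\frac1\delta\int_0^\delta\mathbb P(X_{t+u}\ne0\mid\mathcal F_t)\,du\to0\qquad(\delta\downarrow0).
$$
Fix such a point and work conditionally on $\mathcal F_t$. We can choose $u_i\in[20^{-i},2\cdot20^{-i}]$ with $\mathbb P(X_{t+u_i}\ne0)\to0$. Note that $10\le u_{i-1}/u_i\le40$.

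Nelson's inequality [14] states that $\mathbb E|F_1F_2|\le\|F_1\|_{4/3}\|F_2\|_{4/3}$ when $F_1,F_2$ are functions of two jointly Gaussian variables with correlation in $[0,1/3]$. It applies to $\xi_{t+u_{i-1}}$ and $\xi_{t+u_i}$ once the drift is removed. The Girsanov density and its inverse have bounded moments of any fixed order as $i\to\infty$. Using Hölder's inequality before and after Nelson's inequality, we obtain under the original law
$$
\mathbb E\big|F_1(\xi_{t+u_{i-1}})F_2(\xi_{t+u_i})\big|\le C\|F_1\|_{3/2}\|F_2\|_{3/2}.
$$
By duality and the Markov property,
$$
\big\|\mathbb E[F_1(\xi_{t+u_{i-1}})\mid\mathcal F_{t+u_i}]\big\|_3\le C\|F_1\|_2 .
$$

We also have $X_{t+u_i}=\mathbb E[X_{t+u_{i-1}}\mid\mathcal F_{t+u_i}]+O(u_{i-1})$ in $L^3$. Consequently,
$$
\|X_{t+u_i}\|_2\le\mathbb P(X_{t+u_i}\ne0)^{1/6}\,\|X_{t+u_i}\|_3\le o(1)\big(\|X_{t+u_{i-1}}\|_2+u_{i-1}\big).
$$
It follows that $\|X_{t+u_i}\|_2/u_i\to0$. On the other hand, $\mathbb E X_{t+u_i}/u_i\to\mathcal A\psi(t,\xi_t)$. Hence $\mathcal A\psi(t,\xi_t)=0$. ∎
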